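\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\est}{\widehat\theta}
\newcommand{\amax}{\overline a}
\newcommand{\amin}{\underline a}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

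\title{A folk theorem for adaptive robust mean-variance portfolio selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sub-game perfect adaptive robust approach to mean-variance portfolio selection over a long horizon $T$. There is one risky asset, driven by Gaussian observations with unknown mean, and the amount invested takes finitely many values. We modify the standard confidence intervals, in a randomized and history dependent way, on an event whose probability tends to zero uniformly in the parameter. Assume that an investor who knows the parameter holds the asset for some of its values, and that the true value avoids an exceptional set, which is finite for normal and log-normal returns. We prove that such a modification can make \emph{every} strategy sub-game perfect, at all but $o(T)$ dates, if and only if the confidence level tends to one. The intervals are always assumed to shrink to a point. At a fixed level, and for positive risk premia, the conclusion still holds for every strategy that obeys a law of large numbers. With sufficiently conservative intervals, a sub-game perfect investor who does not know the parameter can, near a given parameter with positive risk premium, come arbitrarily close to the pre-commitment value per period.

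\medskip\noindent
\textsc{Keywords:} adaptive robust control, time inconsistency, sub-game perfect strategy, confidence regions, mean-variance portfolio selection, folk theorem.

\noindent
\textsc{MSC2020:} 91G10, 93E35, 91A20, 62F25.
\end{abstract}

\section{Introduction}

The aim of this paper is to determine how much the statistical properties of the confidence regions say about the solution of a \textbf{time-inconsistent} control problem under \textbf{model uncertainty}. Bielecki, Chen and Cialenco \cite{BCC} proposed to solve such problems by combining the adaptive robust method of \cite{BCCCJ} with the sub-game perfect strategies of \cite{BM}. At each date the controller plays against her future selves and against nature, who selects a parameter from the current confidence region. The regions are asked to cover the true parameter and to shrink to it. One hopes that the controller then ends up acting as if she knew the parameter, or at least that two rules which almost always report the same regions lead to similar decisions.

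We show that, for the mean-variance criterion, neither is true. We use the observations, the estimator and the intervals $\est_t\pm q/\sqrt t$ of \cite[Section 4, Case I]{BCC}. Unlike there, the control is the amount invested and not the proportion of wealth, the regions may be randomized, and $T\to\infty$. The quantile $q=q_T$ may depend on $T$, with $q_T=o(\sqrt T)$. Call a strategy \emph{implementable} if it agrees, at all but $o(T)$ dates, with the sub-game perfect strategy of some rule that reports exactly these intervals, \emph{at all dates simultaneously}, with probability tending to one. Under Assumptions (A1)--(A3) below, and for true parameters in a compact set of regular values, we prove the following.
\begin{itemize}
\item[1)] At any confidence level, if the risk premium is positive, every strategy whose gains obey a law of large numbers is implementable (Theorem~\ref{th:lln}).
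\item[2)] If $q_T\to\infty$, every strategy is implementable (Theorem~\ref{th:all}). Otherwise a simple momentum strategy is not implementable at any parameter with non-zero risk premium (Theorem~\ref{th:sharp}).
\item[3)] If $q_T\ge T^{1/4}\log^3T$, the terminal wealth of any strategy can be reproduced up to $o(\sqrt T)$ in $L^2$. As a result, an uncertain investor can outperform, by an amount of order $T$, the sub-game perfect investor who knows the parameter (Corollary~\ref{cor:commit}).
\end{itemize}
All equilibria here are exact, and are produced by backward induction with a fixed tie-breaking rule. Thus the results do not come from selecting among many equilibria. Item 3) bears on a question left open at the end of \cite[Section 5]{BCC}, where the adaptive robust strategy was reported to perform, in some experiments, better than the strategy that uses the true parameter.

For a known model, the mean-variance problem was solved with pre-commitment in \cite{LN}, and in the sub-game perfect sense in \cite{BaC,BM}; see \cite{BH} for a general existence result. The covariance between the current return and the anticipated future gains, which drives our construction, is the hedging term of \cite{BaC}. With learning, \cite{BMK} solves a pre-commitment problem under smooth ambiguity, and \cite{CT} shows, in a two-regime model, that a Bayesian equilibrium investor trades more than her initial self would like. Sub-game perfect behavior with re-estimated ambiguity sets is studied in \cite{Y}, and \cite{BC} gives a nonparametric version of time-consistent adaptive robust control. These works analyze given learning rules. We are not aware of an earlier description of the behavior that statistically equivalent rules can generate.

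The closest results in spirit come from game theory. Perturbations of small probability change the equilibria of long finitely repeated games \cite{KMRW,FM}, small changes of higher order beliefs select any rationalizable action \cite{WY}, and infinite horizon games between successive selves can have a continuum of equilibria \cite{KS}. We borrow the recursion on promised continuation values from \cite{APS}, and the use of large penalties on tail events from Mirrlees \cite{M}. In our problem, preferences and returns are not perturbed, and the regions do not react to the controller's actions, so deviations cannot be punished. Instead, a promised conditional \emph{mean} controls the investor through her hedging demand, and a promised conditional \emph{variance} controls nature. The gap between nature's model and the true one then keeps the promises from ever being called.

The paper is organized as follows. Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:promise} constructs confidence regions from promised means and variances. Section~\ref{sec:main} contains the implementation theorems and the converse. Section~\ref{sec:commit} compares the uncertain investor with the informed one, and Section~\ref{sec:end} lists some open problems.

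\section{Adaptive robust mean-variance problem}\label{sec:problem}

Let $\Theta=[\underline\theta,\overline\theta]$ be a non-degenerate interval. Under $\PP_\theta$, $\theta\in\Theta$, the observations $Z_1,Z_2,\dots$ are i.i.d.\ $N(\theta,1)$. At each date $t\ge0$ an independent uniform variable $U_t$ is observed too. We split it into a sequence of independent uniform variables, called coins. The history $(U_0,Z_1,U_1,\dots,Z_t,U_t)$ generates $\mathcal F_t$.

The set $A\subset\R$ of positions is finite, with extreme elements $\amin<\amax$. A strategy is an adapted $A$-valued process $\varphi$, and its discounted gain is
\[
W_0^\varphi=0,\qquad W^\varphi_{t+1}=W^\varphi_t+\varphi_tR(Z_{t+1}),\qquad t<T,
\]
where $R$ is the excess return. The criterion is $\E W_T-\gamma\Var W_T$, with $\gamma>0$ fixed. We assume that:
\begin{itemize}
\item[(A1)] $R$ is continuously differentiable and unbounded above, and $0<R'(z)\le Ce^{C|z|}$.
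\end{itemize}
Here and below, $C$ and $c$ are positive constants that do not depend on $T$, and we write $n_t=T-t$.

Put $\mu(\theta)=\E_\theta R$ and $v(\theta)=\Var_\theta R$. These functions are smooth, and $\mu'(\theta)=\Cov_\theta(R,Z)>0$. Let $a^*(\theta)$ be the smallest maximizer over $A$ of
\[
f(a,\theta)=a\mu(\theta)-\gamma a^2v(\theta),
\]
and let $m(\theta)=a^*(\theta)\mu(\theta)$. An interior point $\theta$ of $\Theta$ is \emph{regular} if the maximizer is unique and either $a^*(\theta)=0$ or $\partial_\theta f(a^*(\theta),\theta)\ne0$. The regular points form an open set $\Theta^\circ$, on which $a^*$ is locally constant. We assume that:
\begin{itemize}
\item[(A2)] $a^*(\theta)\ne0$ for some $\theta\in\Theta^\circ$.
\end{itemize}
In particular, $m$ is not constant.

\begin{example}
Assumption (A1) holds for normal returns, $R(z)=\sigma z$, and for the log-normal returns $R(z)=e^{\sigma z}-1-r$ of \cite{BCC}. In both cases $\Theta\setminus\Theta^\circ$ is finite, because the interior irregular points solve finitely many non-trivial polynomial equations in $\theta$, respectively in $e^{\sigma\theta}$.
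\end{example}

\subsection{Schemes and sub-game perfect strategies}

A \emph{scheme} is an adapted sequence $(\Theta_t)_{t<T}$ of non-empty closed subintervals of $\Theta$. Taking the history as the auxiliary state, every scheme is recursive in the sense of \cite{BCC}.

The sub-game perfect pair $(\widetilde\varphi,\widetilde\psi)$ of a scheme is defined backwards, together with the conditional mean $g_t$ and variance $s_t$ of the future gain. Start with $g_T=s_T=0$. For a fixed history up to date $t$, put
\begin{equation}\label{eq:J}
J_t(a,\theta)=\E_\theta[aR+g_{t+1}]-\gamma\big(\E_\theta s_{t+1}+\Var_\theta(aR+g_{t+1})\big),
\end{equation}
where $R=R(Z_{t+1})$ and only $(Z_{t+1},U_{t+1})$ is integrated. Let $\widetilde\varphi_t$ be the smallest maximizer of $a\mapsto\min_{\theta\in\Theta_t}J_t(a,\theta)$, and let $\widetilde\psi_t$ be the smallest minimizer of $J_t(\widetilde\varphi_t,\cdot)$ on $\Theta_t$. Then set
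\begin{equation}\label{eq:gs}
g_t=\E_{\widetilde\psi_t}[\widetilde\varphi_tR+g_{t+1}],\qquad
s_t=\E_{\widetilde\psi_t}s_{t+1}+\Var_{\widetilde\psi_t}(\widetilde\varphi_tR+g_{t+1}).
\end{equation}
By the law of total variance, $g_t$ and $s_t$ are the conditional mean and variance of $W_T-W_t$ when each $Z_{i+1}$, $i\ge t$, is drawn from $N(\widetilde\psi_i,1)$. Hence $|g_t|\le Cn_t$ and $0\le s_t\le Cn_t^2$. The function $J_t$ is continuous in $\theta$ and Borel in the history, so the selections exist and are Borel. Current wealth only adds a constant to the criterion, and therefore $(\widetilde\varphi,\widetilde\psi)$ is sub-game perfect in the sense of \cite[Definition 3.1]{BCC}. We write $\widetilde W=W^{\widetilde\varphi}$.

A scheme may use coins of date $t$ to draw its continuation from a lottery. The \emph{value} of the continuation from date $t$ is the pair formed by the conditional mean and variance of $W_T-W_t$ before this draw. Replacing $(g_{t+1},s_{t+1})$ by the value of the continuation does not change \eqref{eq:J} or \eqref{eq:gs}.

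If $\Theta_t\equiv\{\theta\}$, then $\widetilde\varphi_t\equiv a^*(\theta)$. This is the informed investor, whose criterion equals $Tf(a^*(\theta),\theta)$.

\subsection{Standard scheme and implementable strategies}

Let $\pi$ be the projection onto $\Theta$, and fix $\est_0\in\Theta$. The \emph{standard scheme} of \cite{BCC} is given by $\Theta_0^0=\Theta$ and
\[
\est_{t+1}=\pi\Big(\est_t+\frac{Z_{t+1}-\est_t}{t+1}\Big),\qquad
\Theta^0_t=\Big[\est_t-\frac q{\sqrt t},\ \est_t+\frac q{\sqrt t}\Big]\cap\Theta .
\]
We assume that:
\begin{itemize}
\item[(A3)] $q=q_T\ge0$ and $q_T/\sqrt T\to0$.
\end{itemize}
A fixed confidence level corresponds to a constant $q$. Assumptions (A1)--(A3) are in force throughout.

The process $t(\est_t-\theta)$ is a random walk that is clipped at each step to an interval containing $0$. Hence $t|\est_t-\theta|\le2\max_{j\le t}|\sum_{i\le j}(Z_i-\theta)|$. The Gaussian maximal inequality on dyadic blocks then gives
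\begin{equation}\label{eq:conc}
\PP_\theta\Big(\sup_{t\ge k}|\est_t-\theta|>x\Big)\le Ce^{-ckx^2},\qquad\theta\in\Theta,\ k\ge1,\ x>0 .
\end{equation}

A \emph{target} is a sequence $\varphi=\varphi^T$ of strategies, one for each horizon, that use only the first coin of each date. The other coins are left to the schemes.

\begin{definition}\label{def:impl}
A sequence of schemes is \emph{asymptotically standard} if
\[
\sup_{\theta\in\Theta}\PP_\theta\big(\Theta_t\ne\Theta_t^0\text{ for some }t<T\big)\longrightarrow0 .
\]
A target $\varphi$ is \emph{implementable on} $D\subset\Theta$ if, for some asymptotically standard sequence of schemes,
\[
\sup_{\theta\in D}\frac1T\,\E_\theta\,\#\{t<T:\widetilde\varphi_t\ne\varphi_t\}\longrightarrow0 .
\]
\end{definition}
The schemes may depend on $\varphi$ and $D$, but not on the true parameter. Their coverage probabilities differ from the standard ones by $o(1)$, uniformly in $t$ and in $\theta\in\Theta$.

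\begin{remark}
Time inconsistency is essential for what follows. If $\gamma=0$, then \eqref{eq:J} gives $\widetilde\varphi_t=\amax$ whenever $\mu>0$ on $\Theta_t$, whatever the later regions are. Some condition like (A2) is needed too. If $0$ is the only maximizer of $f(\cdot,\theta)$ for every $\theta\in\Theta$, then backward induction gives $\widetilde\varphi\equiv0$ for every scheme.
\end{remark}

\section{Schemes built from promised means and variances}\label{sec:promise}

\subsection{Values that can be delivered}

Let $\cV_n$ be the set of values, at date $0$, of the schemes with horizon $n$ whose regions are all singletons. Let $\cG_n$ be the set of their means. Lotteries show that $\cG_n$ is an interval. Running one scheme after another, on fresh observations, does not change the decisions in either, so $\cV_n+\cV_{n'}\subset\cV_{n+n'}$. The intervals $\cG_n/n$ are uniformly bounded and contain $m(\Theta)$. Thus the closure of their union is a compact interval $\cI=[\ell_-,\ell_+]\supset m(\Theta)$, and $\ell_-<\ell_+$ by (A2). Put
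\[
p(x)=(x-\ell_-)(\ell_+-x),\qquad\ell_0=\tfrac12(\ell_-+\ell_+),\qquad p_0=p(\ell_0).
\]

\begin{lemma}\label{lem:deliver}
For every $\eta>0$ there is $C_\eta$ such that $(g,s)\in\cV_n$ whenever
\[
C_\eta n\le s\le n^2\big(p(g/n)-\eta\big).
\]
For each $n$, the scheme can be taken to be a lottery over finitely many fixed schemes, with weights that are Borel in $(g,s)$.
\end{lemma}

\begin{proof}
Choose $x_-<x_+$ in the interior of $\cI$ such that $(x-x_-)(x_+-x)\ge p(x)-\eta$ on $\cI$. There are two singleton schemes of a common length $N$ whose means are below $Nx_-$ and above $Nx_+$, respectively. Concatenate $\lfloor n/N\rfloor$ blocks of these two types, and use a fixed singleton at the remaining dates. The variances are $O(n)$. As the number of blocks of each type varies, the means form an arithmetic progression with a fixed step, which spans $[nx_-,nx_+]$ for large $n$. Small $n$ are excluded by increasing $C_\eta$. A lottery between neighboring terms gives any mean $x\in[nx_-,nx_+]$, with a variance $w(x)\le C_\eta n$ that is continuous in $x$.

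The hypothesis implies $nx_-<g<nx_+$. For $h\in[0,1]$, draw between the means $g-h(g-nx_-)$ and $g+h(nx_+-g)$, with weights proportional to $nx_+-g$ and $g-nx_-$. The resulting mean is $g$, and the variance is continuous in $h$. It equals $w(g)\le s$ at $h=0$, and it is at least $(g-nx_-)(nx_+-g)\ge s$ at $h=1$. Take the smallest $h$ at which it equals $s$.
\end{proof}

The next lemma uses the device of Mirrlees \cite{M}.

\begin{lemma}\label{lem:range}
If $\theta\in\Theta$ and $\mu(\theta)>0$, then $[\amin\mu(\theta),\amax\mu(\theta)]\subset\cI$.
\end{lemma}

\begin{proof}
Fix $\delta>0$, and put $B=\mathbf 1_{\{Z_1>z\}}$ and $K=\delta/\PP_\theta(Z_1>z)$. By (A1),
\[
\Cov_\theta(R,KB)=\delta\big(\E_\theta[R\mid Z_1>z]-\mu(\theta)\big)\to\infty\qquad\text{as }z\to\infty .
\]
Fix $z$ so large that $a\mapsto f(a,\theta)\pm2\gamma a\Cov_\theta(R,KB)$ has the unique maximizer $\amax$ for the plus sign and $\amin$ for the minus sign.

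The length of $\cG_n$ tends to infinity. So, for large $n$ and all $x\in\cG_n$ close to $\sup\cG_n$, we have $x-K\in\cG_n$. Use the region $\{\theta\}$ at date $0$, and continue with a scheme of mean $x-KB$. By \eqref{eq:J}, the first position is $\amax$. Hence $\sup\cG_{n+1}\ge\sup\cG_n+\amax\mu(\theta)-\delta$ for all large $n$, and $\ell_+\ge\amax\mu(\theta)-\delta$. Continuing with the mean $x+KB$, for $x$ close to $\inf\cG_n$, gives $\ell_-\le\amin\mu(\theta)+\delta$ in the same way. Let $\delta\downarrow0$.
\end{proof}

\subsection{Carrying a promise over one period}

For $x\ge0$, let $d(x)$ be the probability that a standard normal variable lies in $[-x,x]$. The function $d$ is increasing and concave, $d(0)=0$, and
\begin{equation}\label{eq:d}
\E_\theta\sgn(Z-\psi)=-d(\psi-\theta),\qquad\theta\le\psi .
\end{equation}
Fix a history up to date $t$, and let $\psi=\max\Theta_t$. Take a number $e$, and a random sign $\beta\in\{-1,1\}$ generated by a fresh coin of date $t+1$. Put
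\[
\xi=e\beta\sgn(Z_{t+1}-\psi).
\]
Let $a$ be the smallest maximizer over $A$ of $b\mapsto b\mu(\psi)-\gamma\Var_\psi(bR+\xi)$. We call it the \emph{induced position}, and put $\Delta=a(R-\mu(\psi))+\xi$. A promise $(G,S)\in\R^2$ is updated to
\begin{equation}\label{eq:update}
G'=G-a\mu(\psi)+\xi,\qquad
S'=S-\E_\psi\Delta^2+K_0(1+|e|)\sgn(Z_{t+1}-\psi).
\end{equation}

\begin{lemma}\label{lem:step}
There is a constant $K_0$, depending only on $R,A,\Theta,\gamma$, with the following property. If the continuation from date $t+1$ has value $(G',S')$, then $\widetilde\varphi_t=a$, $\widetilde\psi_t=\psi$ and $(g_t,s_t)=(G,S)$.
\end{lemma}

\begin{proof}
We have $aR+G'=G+\Delta$ and $\E_\psi\Delta=0$. By \eqref{eq:d}, for $\theta\in\Theta_t$,
\[
J_t(a,\theta)=G-\gamma S+\E_\theta\Delta-\gamma(\E_\theta\Delta^2-\E_\psi\Delta^2)+\gamma(\E_\theta\Delta)^2+\gamma K_0(1+|e|)\,d(\psi-\theta).
\]
Since $\xi^2=e^2$ almost surely, both $\E_\theta\Delta$ and $\E_\theta\Delta^2$ are Lipschitz in $\theta\in\Theta$ with constant $C(1+|e|)$. Also $d(\psi-\theta)\ge c(\psi-\theta)$. So, for large $K_0$, the point $\psi$ is the only minimizer of $J_t(a,\cdot)$ on $\Theta_t$.

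As a function of $b$, $J_t(b,\psi)$ equals $b\mu(\psi)-\gamma\Var_\psi(bR+\xi)$ plus a constant. Hence
\[
\min_{\Theta_t}J_t(b,\cdot)\le J_t(b,\psi)\le J_t(a,\psi)=\min_{\Theta_t}J_t(a,\cdot),
\]
and the second inequality is strict for $b<a$. Thus $(\widetilde\varphi_t,\widetilde\psi_t)=(a,\psi)$, and \eqref{eq:gs} gives $(g_t,s_t)=(G,S)$.
\end{proof}

Given a target $\varphi$, we call $t$ a \emph{working date} if $\beta=1$ and
\[
e=\frac{\mu(\psi)-2\gamma\varphi_tv(\psi)}{2\gamma\Cov_\psi(R,\sgn(Z-\psi))}.
\]
The denominator is bounded away from zero on $\Theta$. With this choice, $b\mu(\psi)-\gamma\Var_\psi(bR+\xi)$ equals $-\gamma v(\psi)(b-\varphi_t)^2$ plus a constant. Therefore \emph{at a working date the induced position is $\varphi_t$, and $|G'-G|+|S'-S|\le C$.}

\subsection{The standard scheme near maturity}

For the standard scheme, $g_t$ and $s_t$ are functions $g^0_t(y)$ and $s^0_t(y)$ of $y=\est_t$.

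\begin{lemma}\label{lem:end}
Let $D'\subset\Theta^\circ$ be compact. There is $\varepsilon_0>0$ such that, as $T\to\infty$,
\[
g_t^0(y)=n_t\big(m(y)+o(1)\big),\qquad s_t^0(y)\le Cn_t,
\]
uniformly for $1\le n_t\le\varepsilon_0T$ and $y$ in a neighborhood of $D'$.
\end{lemma}

\begin{proof}
By compactness, it suffices to work near one point $\theta_0\in\Theta^\circ$. Let $a=a^*(\theta_0)$. Choose $r>0$ with $[\theta_0-2r,\theta_0+2r]\subset\Theta^\circ$, so that $a^*=a$ on this interval. Throughout, $n_t\le\varepsilon_0T$ with $\varepsilon_0\le1/2$.

\emph{Comparison values.} Let $\kappa_i=\sgn(\partial_\theta f(a,\theta_0))\,q/\sqrt i$. Suppose that the position is always $a$, that the estimate $Y_i$ is not projected, and that nature selects $Y_i-\kappa_i$. Then $Y_t=y$ and $Y_{i+1}=Y_i+(N_{i+1}-\kappa_i)/(i+1)$, with $N_i$ i.i.d.\ standard normal. The mean and the variance of the future gain are
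\[
\bar g_t(y)=a\sum_{i=t}^{T-1}\E\mu(Y_i-\kappa_i),\qquad\bar s_t(y)=\sum_{i=t}^{T-1}\E w_i(Y_i),
\]
where
\[
w_i(y)=\Var\Big(aR(y-\kappa_i+N_1)+\bar g_{i+1}\Big(y+\frac{N_1-\kappa_i}{i+1}\Big)-\bar g_{i+1}(y)\Big).
\]
The variable $Y_i-y$ is Gaussian and does not depend on $y$. Its mean is $o(1)$ and its variance is $O(1/T)$. Thus $|\bar g_t'|+|\bar g_t''|\le Cn_te^{C|y|}$. It follows that $|w_i|+|w_i'|\le Ce^{C|y|}$, and so $|\bar s_t|+|\bar s_t'|\le Cn_te^{C|y|}$. Moreover, $\bar g_t(y)=n_t(a\mu(y)+o(1))$ on $\Theta$. It remains to compare $(g^0,s^0)$ with $(\bar g,\bar s)$.

\emph{Propagation of errors.} Put $B_t(y)=\Gamma^{n_t}\exp\big(T(|y-\theta_0|-r)\big)$. We claim that, for a suitable $\Gamma\ge1$,
\begin{equation}\label{eq:barrier}
|g^0_t-\bar g_t|\le B_t,\qquad|s_t^0-\bar s_t|\le B_t+B_t^2\qquad\text{on }\Theta .
\end{equation}
This is clear for $t=T$. Assume it for $t+1$ and fix $y\in\Theta$. Put $B=B_{t+1}(y)$ and $y'=y+(Z-y)/(t+1)$. Both $B_{t+1}(\pi y')$ and $\mathbf 1_{\{y'\notin\Theta\}}$ are at most $B_{t+1}(y')\le Be^{2|Z-y|}$. Together with the derivative bounds and $|y'-\pi y'|\le|y'-y|$, this gives
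\begin{equation}\label{eq:err}
|g^0_{t+1}(\pi y')-\bar g_{t+1}(y')|\le CBe^{C|Z|},\qquad
|s^0_{t+1}(\pi y')-\bar s_{t+1}(y')|\le C(B+B^2)e^{C|Z|}.
\end{equation}
The derivative bounds also give
\begin{equation}\label{eq:flat}
|\bar g_{t+1}(y')-\bar g_{t+1}(y)|+|\bar s_{t+1}(y')-\bar s_{t+1}(y)|\le C\varepsilon_0e^{C|Z|}.
\end{equation}

Let $B_*\in(0,1)$, and suppose first that $B\le B_*$. Then $|y-\theta_0|<r$, so $\Theta_t^0\subset[\theta_0-2r,\theta_0+2r]$ for large $T$. By \eqref{eq:err} and \eqref{eq:flat}, the function
\[
J_t(b,\theta)-f(b,\theta)-\bar g_{t+1}(y)+\gamma\bar s_{t+1}(y)
\]
is $O(\varepsilon_0+B_*)$. So is its derivative in $\theta$, which falls on the Gaussian density. If $\varepsilon_0$ and $B_*$ are small, the controller therefore selects $a$, and, if $a\ne0$, nature selects $y-\kappa_t$. If $a=0$, then $\bar g=\bar s=0$ and nature's choice plays no role. Subtracting the recursions \eqref{eq:gs} for the two systems, we get
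\begin{equation}\label{eq:prop}
|g^0_t(y)-\bar g_t(y)|\le CB,\qquad|s^0_t(y)-\bar s_t(y)|\le C(B+B^2).
\end{equation}

Suppose next that $B>B_*$. By \eqref{eq:flat}, using any other position and parameter for one step changes the comparison values by at most $C\le CB/B_*$. So \eqref{eq:prop} holds with a larger constant. Taking $\Gamma$ above both constants proves \eqref{eq:barrier}.

The same $\Gamma$ works when $\varepsilon_0$ is decreased. Choose $\varepsilon_0$ with $\varepsilon_0\log\Gamma\le r/4$. Then $B_t(y)\le e^{-rT/4}$ for $|y-\theta_0|\le r/2$, which completes the proof.
\end{proof}

\subsection{From promises to schemes}\label{sec:plan}

Fix a compact set $D$ and $r>0$ such that $D'=\{\theta:\dist(\theta,D)\le2r\}\subset\Theta^\circ$. Fix $0<\varepsilon<\min(\varepsilon_0,1/4)$, with $\varepsilon_0$ from Lemma~\ref{lem:end}, and put $\eta=\varepsilon^3p_0/9$.

A \emph{plan} consists of deterministic dates $t_0<t_1$, an initial promise $(G_{t_0},S_{t_0})$ that is a Borel function of $\est_{t_0}$, and adapted choices of $e$ and of the law of $\beta$ for $t_0\le t<t_1$. We write $n=T-t_1$, and require that $t_0\to\infty$, $n\to\infty$ and $n\le\varepsilon T$. The promise $(G_t,S_t)$, $t_0\le t\le t_1$, is defined on all histories by \eqref{eq:update} with $\psi=\psi_t:=\max\Theta^0_t$. Its \emph{slack} is
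\[
\Lambda_t=p(G_t/n_t)-S_t/n_t^2 .
\]

At date $t_1$ we want to return to the standard scheme with probability $1-\varepsilon$. For this purpose we aim at the promise $(x_*n,\sigma_*n^2)$, where
\[
\widehat m=m(\est_{t_0}),\qquad x_*=(1-\varepsilon)\widehat m+\varepsilon\ell_0,\qquad
\sigma_*=\tfrac12\varepsilon p_0+\varepsilon(1-\varepsilon)(\widehat m-\ell_0)^2 .
\]
Since $p$ is quadratic and $\widehat m\in\cI$,
\begin{equation}\label{eq:margin}
p(x_*)-\sigma_*=(1-\varepsilon)p(\widehat m)+\tfrac12\varepsilon p_0\ge\tfrac12\varepsilon p_0 .
\end{equation}
With $(g^0,s^0)=(g^0_{t_1},s^0_{t_1})(\est_{t_1})$, define $(g',s')$ by
\begin{equation}\label{eq:mix}
G_{t_1}=(1-\varepsilon)g^0+\varepsilon g',\qquad
S_{t_1}=(1-\varepsilon)s^0+\varepsilon s'+\varepsilon(1-\varepsilon)(g^0-g')^2 .
\end{equation}
If the four numbers
\begin{equation}\label{eq:four}
|G_{t_1}/n-x_*|,\qquad|S_{t_1}/n^2-\sigma_*|,\qquad|g^0/n-\widehat m|,\qquad s^0/n^2
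\end{equation}
vanish, then $g'/n=\ell_0$ and $s'/n^2=p_0/2$. By continuity, there is $\eta'=\eta'(\varepsilon)>0$ such that, if they are all at most $\eta'$, then
\begin{equation}\label{eq:accept}
p_0/4\le s'/n^2\le p(g'/n)-p_0/4 .
\end{equation}
Let $\cE$ be the event that $\Lambda_t\ge2\eta$ for all $t_0\le t\le t_1$ and that the first two numbers in \eqref{eq:four} are at most $\eta'$.

\begin{proposition}\label{prop:plan}
Suppose that a plan has the following properties.
\begin{itemize}
\item[(P1)] Uniformly over histories, $\min_tS_t/n_t\to\infty$. For large $T$ and on every history, $\Lambda_{t_0}\ge2\eta$, and $\Lambda_t\ge2\eta$ implies $\Lambda_{t+1}\ge\eta$.
\item[(P2)] $\inf_{\theta\in D'}\PP_\theta(\cE)\to1$.
\end{itemize}
Then there are schemes such that
\[
\limsup_{T\to\infty}\ \sup_{\theta\in\Theta}\PP_\theta(\Theta_t\ne\Theta_t^0\text{ for some }t<T)\le\varepsilon,
\]
and such that, on $\cE\cap\{\dist(\est_{t_0},D)\le r\}$, the position $\widetilde\varphi_t$ is the induced one for all $t_0\le t<t_1$.
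\end{proposition}

\begin{proof}
Use the standard regions before $t_0$. If $\dist(\est_{t_0},D)>r$, use them throughout. Otherwise, let $\tau$ be the first $t\ge t_0$ with $\Lambda_t<2\eta$, or $t_1$ if there is none. Use the standard regions before $\tau$, and continue from $\tau$ as follows.
\begin{itemize}
\item If $\tau=t_1$ and \eqref{eq:accept} holds, draw the standard scheme with probability $1-\varepsilon$, and a singleton scheme of value $(g',s')$ with probability $\varepsilon$.
\item In all other cases, use a singleton scheme of value $(G_\tau,S_\tau)$.
\end{itemize}
For large $T$ these singleton schemes exist, by Lemma~\ref{lem:deliver} together with \eqref{eq:accept} and (P1), respectively. In view of \eqref{eq:mix}, the continuation from $\tau$ has value $(G_\tau,S_\tau)$ in both cases. Backward induction with Lemma~\ref{lem:step} now shows that, on $\{t_0\le t<\tau\}$, we have $(g_t,s_t)=(G_t,S_t)$ and $\widetilde\varphi_t$ is the induced position.

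For $\theta\notin D'$, the probability that $\dist(\est_{t_0},D)\le r$ tends to zero uniformly, by \eqref{eq:conc}. For $\theta\in D'$, the last two numbers in \eqref{eq:four} tend to zero in probability, uniformly, by \eqref{eq:conc}, Lemma~\ref{lem:end} and the continuity of $m$ on $\Theta^\circ$. So, by (P2), the second case above has probability $o(1)$. The regions are therefore standard at all dates with probability at least $1-\varepsilon-o(1)$.
\end{proof}

\section{Implementation of trading strategies}\label{sec:main}

\subsection{Arbitrary confidence level}

We say that a target \emph{obeys the law of large numbers} on an open set $O$ if, for every $u\in(0,1)$, there is a continuous function $\Phi_u$ on $O$ such that $W^\varphi_{\lfloor uT\rfloor}/T\to\Phi_u(\theta)$ in $\PP_\theta$-probability, uniformly on compact subsets of $O$. Constant and periodic positions have this property. So does every plug-in rule $\varphi_t=F(\est_t)$ with $F$ Borel and locally constant on $O$.

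\begin{theorem}\label{th:lln}
Assume (A1)--(A3). Let $O\subset\Theta^\circ\cap\{\mu>0\}$ be open. Every target that obeys the law of large numbers on $O$ is implementable on every compact set $D\subset O$.
\end{theorem}

\begin{proof}
Choose $r$ such that $D'\subset O$, and fix $\varepsilon$ as in Section~\ref{sec:plan}. Extend each $\Phi_u$ continuously from $D'$ to $\Theta$. Let $t_0=n=\lfloor\varepsilon T\rfloor$, and let every date in $[t_0,t_1)$ be a working date. Let $\widehat x$ be the projection onto $\cI$ of $(\Phi_{1-\varepsilon}-\Phi_\varepsilon)(\est_{t_0})/(1-2\varepsilon)$, and put
\[
G_{t_0}=(t_1-t_0)\widehat x+x_*n,\qquad S_{t_0}=\sigma_*n^2 .
\]
The increments of the promise are bounded, so $S_t=\sigma_*n^2+O(T)$ on every history. If $G=(t_1-t)x+x_*n$ with $x\in\cI$, then $(G-n_t\ell_-)(n_t\ell_+-G)\ge n^2p(x_*)$. By \eqref{eq:margin}, for large $T$,
\begin{equation}\label{eq:slack}
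p(G/n_t)-S_t/n_t^2\ge\tfrac12\varepsilon p_0\,n^2/n_t^2-o(1)\ge3\eta .
\end{equation}
In particular $\Lambda_{t_0}\ge3\eta$. The slack changes by $O(1/T)$ per date, and (P1) follows.

In the rest of the proof, $o(T)$ is meant in $\PP_\theta$-probability, uniformly in $\theta\in D'$ and $t_0\le t\le t_1$. By \eqref{eq:conc} and (A3), $\max_{t\ge t_0}|\psi_t-\theta|\to0$. The terms $\xi$ are bounded, and their conditional means are $O(|\psi_t-\theta|)$. Hence Doob's inequality gives
\[
G_t=G_{t_0}-\mu(\theta)\sum_{t_0\le i<t}\varphi_i+o(T),\qquad
W_t^\varphi=\mu(\theta)\sum_{i<t}\varphi_i+o(T).
\]
By Lemma~\ref{lem:range}, every average of the numbers $\mu(\theta)\varphi_i$ lies in $\cI$. The law of large numbers therefore yields $\mu(\theta)\sum_{t_0\le i<t_1}\varphi_i=(t_1-t_0)\widehat x+o(T)$. Consequently,
\[
G_t=\mu(\theta)\sum_{t\le i<t_1}\varphi_i+x_*n+o(T).
\]
Up to $o(T)$, this has the form required in \eqref{eq:slack}, and at $t=t_1$ it equals $x_*n+o(T)$. This proves (P2).

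Proposition~\ref{prop:plan} gives schemes that are non-standard with probability at most $\varepsilon+o(1)$. Uniformly on $D$, the expected number of dates with $\widetilde\varphi_t\ne\varphi_t$ is at most $2\varepsilon T+o(T)$. Letting $\varepsilon=\varepsilon_T$ tend to zero slowly enough completes the proof.
\end{proof}

\subsection{Confidence levels tending to one}

The gains of a general target cannot be predicted at date $t_0$, so the promise has to be corrected along the way. The term $\xi$ has mean zero in nature's model, and it can be made large without affecting Lemma~\ref{lem:step}. Under the true law it has a drift, by \eqref{eq:d}. We use this drift for the corrections.

\begin{theorem}\label{th:all}
Assume (A1)--(A3) and $q_T\to\infty$. Every target $\varphi$ is implementable on every compact set $D\subset\Theta^\circ$. If $q_T\ge T^{1/4}\log^3T$, the implementing schemes can be chosen so that, in addition,
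\begin{equation}\label{eq:L2}
\sup_{\theta\in D}\E_\theta\big(\widetilde W_T-W^\varphi_T\big)^2=o(T).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the plan.} Fix $r$ and $\varepsilon$ as in Section~\ref{sec:plan}. The number $\delta\in(0,1/4)$ will be chosen in Step 3, depending on $\varepsilon$ but not on $T$. Put
\[
L=\log q,\qquad\rho=q/\sqrt T,\qquad k=\lceil L^3/\rho^2\rceil .
\]
Then $\rho\to0$, $k\ge L^3$ for large $T$, and $k=o(T)$. Define $b_0=t_0=k$, $N_j=T-b_j$, and $b_{j+1}=b_j+\lfloor\delta N_j\rfloor$. Let $t_1=b_J$, where $J$ is the first index with $\delta N_J<k$. Then $n$ is of order $k$, and $J=O(L)$ because $T/k\le q^2$.

The first $k$ dates of each block $[b_j,b_{j+1})$, $j<J$, are \emph{steering dates}. The others are working dates. Put
\[
\bar S_j=\sigma_*n^2+N_j^2/L^2,\qquad X_t=G_t-x_*n_t,
\]
and start from $X_{t_0}=0$ and $S_{t_0}=\bar S_0$. At a steering date $t$ of block $j$, take
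\[
e=e_j:=\Big(\frac{S_{b_j}-\bar S_{j+1}}k\Big)^{1/2},\qquad
\E[\beta\mid\mathcal F_t]=\frac{X_{b_j}}{k\,e_j\,d(\psi_t-\est_t)} .
\]
The last ratio is clipped to $[-1,1]$, and is read as $0$ if its denominator vanishes.

\emph{Step 2: the promised variance.} We claim that, for large $T$ and on every history,
\begin{equation}\label{eq:ej}
\delta N_j^2/L^2\le S_{b_j}-\bar S_{j+1}=ke_j^2\le3\delta N_j^2/L^2,\qquad j<J .
\end{equation}
Since $\bar S_j-\bar S_{j+1}=(2\delta-\delta^2+o(1))N_j^2/L^2$, this holds for $j=0$. Assume it for $j$. Then $e_j^2\ge N_j/L^2\ge L$. By \eqref{eq:update}, $S$ changes by $-e_j^2+O(e_j)$ at a steering date, and by $O(1)$ at a working date. Thus
\[
S_{b_{j+1}}=\bar S_{j+1}+O(ke_j+N_j)=\bar S_{j+1}+o(N_j^2/L^2),
\]
uniformly in $j$. This gives \eqref{eq:ej} for $j+1$.

The same computation shows that $S_t-\sigma_*n^2$ lies between $N_j^2/(2L^2)$ and $2N_j^2/L^2$ for $b_j\le t\le b_{j+1}$. Hence, uniformly over histories,
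\begin{equation}\label{eq:S}
\min_tS_t/n_t\to\infty,\qquad S_t/n_t^2\le\sigma_*+o(1),\qquad S_{t_1}/n^2=\sigma_*+o(1).
\end{equation}
By \eqref{eq:margin}, $\Lambda_{t_0}\ge2\eta$. If $\Lambda_t\ge2\eta$, then $G_t/n_t\in\cI$. Since $e_j=o(N_j)$, the slack then changes by $o(1)$ in the next step. This proves (P1).

\emph{Step 3: the promised mean.} Let $\theta\in D'$. Apart from the terms $\xi$ at steering dates, the increments of $X$ are bounded by a constant $K_1\ge1$ that does not depend on $\varepsilon$ or $\delta$. Consider two events:
\begin{itemize}
\item[(a)] $|\est_t-\theta|\le\rho/4$ for all $t\ge k$;
\item[(b)] in every block $j$, all partial sums of $\xi-\E_\theta[\xi\mid\mathcal F_t]$ over the steering dates are at most $K_1\delta N_j$ in absolute value.
\end{itemize}
By \eqref{eq:conc}, event (a) fails with probability at most $Ce^{-cL^3}$. By the maximal Azuma--Hoeffding inequality and \eqref{eq:ej}, event (b) fails with probability at most $2Je^{-c\delta L^2}$.

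Suppose that both hold. We show by induction that $|X_{b_j}|\le4K_1\delta N_j$. This is true for $j=0$; assume it for $j$. For large $T$, we have $\psi_t-\est_t\ge\rho$ for $k\le t<T$. Hence
\[
ke_j\,d(\psi_t-\est_t)\ge c\rho\sqrt{k\delta}\,N_j/L\ge c\sqrt{\delta L}\,N_j,
\]
and no clipping occurs in block $j$. By \eqref{eq:d}, at its steering dates,
\[
\E_\theta[\xi\mid\mathcal F_t]=-\frac{X_{b_j}}k\cdot\frac{d(\psi_t-\theta)}{d(\psi_t-\est_t)} .
\]
The last fraction lies in $[3/4,5/4]$, by (a) and the concavity of $d$. Therefore
\[
|X_{b_{j+1}}|\le\tfrac14|X_{b_j}|+2K_1\delta N_j\le3K_1\delta N_j\le4K_1\delta N_{j+1},
\]
which completes the induction. Within the block, $|X_t|\le|X_{b_j}|+2K_1\delta N_j\le8K_1\delta n_t$.

Thus $|G_t/n_t-x_*|\le8K_1\delta$ for all $t_0\le t\le t_1$. By \eqref{eq:margin} and \eqref{eq:S}, the event $\cE$ occurs if $\delta=\delta(\varepsilon)$ is small and $T$ is large. This proves (P2), with $\sup_{\theta\in D'}\PP_\theta(\cE^c)\le C_\varepsilon e^{-c_\varepsilon L^2}$.

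\emph{Step 4: conclusion.} Apply Proposition~\ref{prop:plan}, and let $\theta\in D$. Outside an event of probability at most $C_\varepsilon e^{-c_\varepsilon L^2}$, we have $\widetilde\varphi_t=\varphi_t$ at all working dates. The remaining dates form a deterministic set of size
\[
t_0+Jk+n\le C_\varepsilon TL^4/q^2=o(T).
\]
By the Minkowski and H\"older inequalities,
\[
\|\widetilde W_T-W_T^\varphi\|_{L^2(\PP_\theta)}\le C_\varepsilon TL^4/q^2+C_\varepsilon Te^{-c_\varepsilon L^2/4}.
\]
This is $o(\sqrt T)$ if $q\ge T^{1/4}\log^3T$. Letting $\varepsilon=\varepsilon_T$ tend to zero slowly enough proves both assertions.
\end{proof}

\subsection{Necessity of the condition on the confidence level}

Fix an interior point $\theta$ of $\Theta$ with $\mu(\theta)\ne0$. Label the two extreme positions $a_+$ and $a_-$ so that $a_+\mu(\theta)>a_-\mu(\theta)$. Let $h=\lfloor T/4\rfloor$ and $H=\{\est_{2h}>\est_h\}$. The \emph{momentum target} holds $\amax$ before date $2h$. From then on, it holds $a_+$ on $H$ and $a_-$ on $H^c$.

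\begin{theorem}\label{th:sharp}
Assume (A1)--(A3). If $q_T$ does not tend to infinity, then the momentum target is not implementable on $\{\theta\}$. Consequently, for a compact set $D\subset\Theta^\circ$ on which $\mu$ is not identically zero, all targets are implementable on $D$ if and only if $q_T\to\infty$.
\end{theorem}

\begin{proof}
The second assertion follows from the first and Theorem~\ref{th:all}. For the first, pass to a subsequence along which $q_T$ is bounded, and suppose that implementing schemes exist.

Let $R^T$ be $R$ clipped to $[-T^{1/4},T^{1/4}]$. Let $\chi_t$ be the indicator of the event that $h\le t<2h$, $\Theta_t=\Theta_t^0$ and $\widetilde\varphi_t=\amax$. For fixed $\lambda\in\R$ and large $T$, define a probability $\Q^\lambda$ as follows. It agrees with $\PP_\theta$ on $\mathcal F_h$, and the coins keep their law. For $t\ge h$, the conditional law of $Z_{t+1}$ has density
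\[
1+\lambda T^{-1/2}\chi_t\big(R^T-\E_{\widetilde\psi_t}R^T\big)
\]
with respect to $N(\widetilde\psi_t,1)$. Write $\E^\lambda$ for the expectation under $\Q^\lambda$. Note that $\E^0(d\Q^\lambda/d\Q^0)^2\le e^{C\lambda^2}$.

\emph{Step 1: a consequence of sub-game perfection.} The process $M_t=\widetilde W_t+g_t$, $t\ge h$, is a $\Q^0$-martingale that ends at $\widetilde W_T$. Let $\Delta_t=M_{t+1}-M_t$ and $\nu_t^2=\Var_{\widetilde\psi_t}\Delta_t$. Then $\E^0\sum_{t\ge h}\nu_t^2=\E^0s_h\le CT^2$. By the Cauchy--Schwarz inequality, $\E^\lambda\sum_{t\ge h}\nu_t\le C_\lambda T^{3/2}$.

Suppose that $\chi_t=1$, and let $\theta'$ minimize $J_t(\amin,\cdot)$ on $\Theta_t$. Since $\amax$ attains the max-min, $J_t(\amax,\theta')\ge J_t(\amin,\theta')$. By \eqref{eq:J}, this gives $\Cov_{\theta'}(R,\Delta_t)\le C$. Let $l_{\theta'}$ be the density of $N(\theta',1)$ with respect to $N(\widetilde\psi_t,1)$. Then
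\[
\Cov_{\theta'}(R,\Delta_t)=\E_{\widetilde\psi_t}\big[\Delta_t\,(R-\mu(\theta'))\,l_{\theta'}\big].
\]
The factor $(R-\mu(\theta'))l_{\theta'}$ is Lipschitz in $\theta'$ as an element of $L^2(N(\widetilde\psi_t,1))$, and $|\theta'-\widetilde\psi_t|\le CT^{-1/2}$. Moreover, $\nu_t\le CT$ and $\|R-R^T\|_2=O(1/T)$. Hence
\[
\Cov_{\widetilde\psi_t}(R^T,\Delta_t)\le C+CT^{-1/2}\nu_t\qquad\text{when }\chi_t=1 .
\]
Under $\Q^\lambda$, the conditional mean of $\Delta_t$ is $\lambda T^{-1/2}\chi_t\Cov_{\widetilde\psi_t}(R^T,\Delta_t)$. Summing over $t$, we obtain, for $\lambda>0$,
\begin{equation}\label{eq:mono}
\E^\lambda\widetilde W_T-C_\lambda\sqrt T\le\E_\theta M_h\le\E^{-\lambda}\widetilde W_T+C_\lambda\sqrt T .
\end{equation}

\emph{Step 2: contiguity.} We show that $\PP_\theta(E_T)\to0$ implies $\Q^\lambda(E_T)\to0$. Fix $K>0$. Let $\tau$ be the first date $t\in[h,T)$ at which $\Theta_t\ne\Theta_t^0$ or $|\est_t-\theta|>K/\sqrt T$, and let $\tau=T$ if there is none. Before $\tau$, the one-step densities of $\Q^\lambda$ with respect to $\PP_\theta$ have conditional second moments at most $1+C_{K,\lambda}/T$. Thus
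\begin{equation}\label{eq:cs}
\Q^\lambda(E)\le C_{K,\lambda}\PP_\theta(E)^{1/2},\qquad E\in\mathcal F_\tau .
\end{equation}
For $h\le t<\tau$, under $\Q^\lambda$, the variable $Z_{t+1}-\est_t$ has conditional mean at most $C_\lambda/\sqrt T$ in absolute value, with $C_\lambda$ independent of $K$. Its conditional variance is at most $2$ for large $T$. Between dates $h$ and $\tau$, the projection $\pi$ can act only in the last step, and it does not increase the distance to $\theta$. Together with \eqref{eq:conc}, this gives $\E^\lambda(\est_\tau-\theta)^2\le C_\lambda/T$. Therefore
\[
\Q^\lambda(E_T)\le\Q^\lambda(E_T,\ \tau=T)+\Q^\lambda(\tau<T,\ \Theta_\tau\ne\Theta^0_\tau)+C_\lambda/K^2 .
\]
The first two terms tend to zero by \eqref{eq:cs}, and $K$ is arbitrary.

\emph{Step 3: the contradiction.} The following statements hold under $\PP_\theta$, and hence under $\Q^\lambda$ by Step 2. With probability tending to one, all regions are standard and the projection does not act after date $h$. In probability, $h^{-1}\sum_t\chi_t\to1$ and
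\[
\widetilde W_T/T-\tfrac12\mu(\theta)\big(\amax+a_-+(a_+-a_-)\mathbf 1_H\big)\to0 .
\]
The variables $\widetilde W_T/T$ are bounded in $L^2(\Q^\lambda)$, so we may take expectations. Since $\mu(\theta)(a_+-a_-)>0$, inequality \eqref{eq:mono} yields
\begin{equation}\label{eq:H}
\limsup_T\big(\Q^\lambda(H)-\Q^{-\lambda}(H)\big)\le0,\qquad\lambda>0 .
\end{equation}

On the other hand, with $\Q^\lambda$-probability tending to one,
\[
\sqrt T(\est_{2h}-\est_h)=\sum_{t=h}^{2h-1}\frac{\sqrt T(\widetilde\psi_t-\est_t)}{t+1}
+\lambda\sum_{t=h}^{2h-1}\frac{\chi_t\Cov_{\widetilde\psi_t}(R^T,Z)}{t+1}+\zeta_T,
\]
where $\zeta_T$ is a sum of martingale differences with $\E^\lambda\zeta_T^2\le C$ for large $T$. With probability tending to one, the first sum is at most $C$ in absolute value, and the second sum is at least $c$ because $\min_\Theta\mu'>0$. These constants do not depend on $\lambda$. So, for a large fixed $\lambda$, eventually $\Q^\lambda(H)\ge2/3$ and $\Q^{-\lambda}(H)\le1/3$. This contradicts \eqref{eq:H}.
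\end{proof}

\section{Model uncertainty as a commitment device}\label{sec:commit}

Suppose that $\amax>0$ and $\mu(\theta_0)>0$. Under $\PP_{\theta_0}$, no strategy has a criterion above $T\amax\mu(\theta_0)$, even with pre-commitment and knowledge of $\theta_0$. The informed sub-game perfect investor obtains $Tf(a^*(\theta_0),\theta_0)$, and $f(a^*(\theta_0),\theta_0)<\amax\mu(\theta_0)$. An uncertain sub-game perfect investor can close an arbitrarily large part of this gap.

\begin{corollary}\label{cor:commit}
Assume (A1)--(A3) and $q_T\ge T^{1/4}\log^3T$. Let $\theta_0\in\Theta^\circ$ satisfy $\mu(\theta_0)>0$, and let $\amin\mu(\theta_0)<x<\amax\mu(\theta_0)$. There are a neighborhood $D$ of $\theta_0$ and an asymptotically standard sequence of schemes such that, uniformly in $\theta\in D$,
\[
\frac1T\big(\E_\theta\widetilde W_T-\gamma\Var_\theta\widetilde W_T\big)\longrightarrow x .
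\]
\end{corollary}

\begin{proof}
Choose a compact neighborhood $D\subset\Theta^\circ$ of $\theta_0$ on which $\amin\mu<x<\amax\mu$. Put $X_t=W^\varphi_t-xt$, where the target $\varphi$ holds $\amax$ if $X_t\le0$, and $\amin$ otherwise. If $X_T>0$ and $t$ is the last date with $X_t\le0$, then
\[
X_T\le V_t:=\amax R(Z_{t+1})-x+\sum_{i=t+2}^T\big(\amin R(Z_i)-x\big).
\]
Uniformly on $D$, the mean of $V_t$ is at most $C-cn_t$, and its eighth central moment is at most $Cn_t^4$. Hence $\E_\theta(V_t^+)^2\le Cn_t^{-2}$, and summing over $t$ gives $\E_\theta(X_T^+)^2\le C$. The negative part is bounded in the same way. By \eqref{eq:L2}, $\E_\theta(\widetilde W_T-xT)^2=o(T)$ uniformly on $D$, which proves the claim.
\end{proof}

Thus not knowing the parameter can help a sub-game perfect investor at the leading order. We do not claim that this mechanism is the one at work in the numerical experiments of \cite{BCC}.

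\section{Concluding remarks and future research}\label{sec:end}

In the model studied here, the sub-game perfect strategy is not determined by the coverage of the confidence regions, by their rate of convergence, or even by their joint law up to $o(1)$ in total variation. A performance guarantee for the method must therefore use the behavior of the updating rule on histories that are unlikely under every parameter.

Our schemes are designed for their targets. They depend on the horizon, use randomization, and carry the promise as additional state variables. It would be useful to find natural restrictions on the updating rule, such as monotonicity in the data, that restore stability. We also leave open the complete description of the implementable targets at a fixed confidence level, the irregular parameters, and the optimal growth of $q_T$ for \eqref{eq:L2}. Finally, we have not treated unknown volatility, several assets, or positions given as proportions of wealth.

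\end{document}
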